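# Conditional Independence and Secret Keys in Gaussian Networks: A Minimum-Cut Theorem for Tapped Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret key agreement by public discussion is examined for $k$ terminals that observe scalar, jointly Gaussian random variables (RVs) $X_1,\dots,X_k$ with inverse covariance matrix $K$. The $X_i$ are vertices of a Gaussian Markov tree whose other vertices are hidden. An eavesdropper sees each $X_i$ in independent Gaussian noise of variance $\sigma_i^2$. We prove that a key of positive rate can be shared by all terminals if and only if
$$\min_{\emptyset\ne B\subsetneq\{1,\dots,k\}}\ \sum_{i\in B,\ j\notin B}4\sigma_i^2\sigma_j^2K_{ij}^2>1 .$$
Equivalently, the eavesdropper cannot generate an RV that makes the two sides of some cut conditionally independent. When the terminals are independent noisy copies of one hidden RV, we also allow her to tap that RV, and we determine exactly which subsets can share a key with the help of the others. For general Gaussian eavesdroppers the cut criterion fails for such subsets: in a three-terminal example, two terminals cannot share one secret bit although every cut between them has positive key capacity. The protocols use non-Gaussian acceptance rules, obtained by analytic continuation of Gaussian integrals.

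## I. Introduction, Main Concepts, Literature, Main Results

Charalambous and van Schuppen [1] compute Wyner's common information from the family of Gaussian RVs $W$ that make two Gaussian vectors conditionally independent, as parametrized in [2]. They propose this family as a tool for other multi-user problems, and name secure communication among the areas of interest.

In secure communication, conditional independence is an obstruction. If the eavesdropper, Eve, can generate such a $W$ for the two sides of a cut of a network, no secret key can cross that cut. The question of this paper is whether this is the only obstruction.

For more than two terminals, even a complete two-party theory would not answer it. A cut treats each of its sides as one party, whereas the terminals on one side have no private means of pooling their data.

Section I-A introduces the concepts, Section I-B the problem, and Section I-C the earlier work. Section II states the theorems and Section III proves them.

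### A. Three Concepts for Gaussian Networks

*Notation.* $G(0,Q)$ is the centered Gaussian law with covariance $Q$. The terminals form the set $V=\{1,\dots,k\}$, $k\ge2$. Terminal $i$ observes a real RV $X_i$, and Eve observes a vector $Z$. The tuple $(X,Z)$ is centered and jointly Gaussian, with conditional covariance $Q_{X|Z}>0$. A *cut* is a nonempty proper subset $B\subset V$, with complement $B^c$.

The *first concept* is the description of the network by two information matrices,
$$K=Q_X^{-1},\qquad J=Q_{X|Z}^{-1}-Q_X^{-1}\ge0 .$$
The statistic $\zeta=Q_{X|Z}^{-1}\mathbf E[X|Z]$ is sufficient for $X$. It has the form $\zeta=JX+N$, with $N\in G(0,J)$ independent of $X$.

The *second concept* is splitting. Eve *splits* the cut $B$ if, from $Z$ and private randomness, she can generate an RV $W$ such that $X_B$ and $X_{B^c}$ are conditionally independent given $W$.

The *third concept* is a realization of the source on a tree. Let $T$ be a finite tree whose vertex set contains $V$. Let $(Y_u)_{u\in T}$ be a nondegenerate Gaussian vector, with one real coordinate per vertex. We assume that an off-diagonal entry of its inverse covariance is nonzero exactly when it corresponds to an edge of $T$. A *tapped tree* is the network
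$$X_i=Y_i,\qquad Z=(X_i+N_i)_{i\in V},\qquad N_i\in G(0,\sigma_i^2),\quad 0<\sigma_i<\infty, \tag{1}$$
where the noises are independent of each other and of $Y$. Vertices outside $V$ are *hidden*. Hidden leaves can be deleted, so we assume that all leaves are terminals. Deleting an edge of $T$ defines an *edge cut*.

Two terminals joined through one hidden vertex form the scalar weak stochastic realization of [1], [2]. Other examples are one-factor models and noisy samples of a Gauss–Markov process.

### B. Secret Key Agreement

The parties observe $n$ independent copies of $(X,Z)$. The terminals use private randomness and exchange finitely many public messages, which may be real-valued. The transcript $F$ is known to everyone.

Let $A\subseteq V$, $|A|\ge2$. Each $i\in A$ computes a key $\kappa_i$ with values in a set of size $\lceil2^{nR}\rceil$. The rate $R$ is achievable if the law of $((\kappa_i)_{i\in A},Z^n,F)$ approaches, in total variation, the law under which the keys are equal, uniform and independent of $(Z^n,F)$. The supremum of the achievable rates is the capacity $C_{SK}(A)$. Terminals outside $A$ are *helpers*; the key need not be concealed from them.

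### C. Earlier Work

The two-terminal problem is due to Maurer [3] and to Ahlswede and Csiszár [4]. When Eve has no observation, Csiszár and Narayan [5] found the capacity of finite sources for any number of terminals. Gaussian sources are treated in that setting in [6], [7].

When Eve has an observation, the capacity is not known in general, even for two terminals. For Gaussian vectors and one-way discussion it was found by Watanabe and Oohama [8]. Splitting forces zero capacity, by the intrinsic information bound of Maurer and Wolf [9]. Pauwels, Gisin and Renner [10] recently showed that for finite alphabets the capacity can vanish without splitting.

For several terminals, bounds are given in [11], and exact results for pairwise independent tree sources in [12]. Acín, Cirac and Masanes [13], [14] used cuts to study key distillation from special families of binary sources.

The standard test for positive capacity comes from repetition codes [3], [15]. We use the following case of Theorem 4 of Gohari, Günlü and Kramer [16].

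*Repetition criterion.* Two parties observing $U_1,U_2\in\{+1,-1\}$ have positive key capacity against a finite-valued $Z$ if
$$\sum_z\sqrt{\mathbf P(+,+,z)\,\mathbf P(-,-,z)}>\sqrt{\mathbf P(+,-)\,\mathbf P(-,+)} . \tag{2}$$

Repetition suffices for Theorem II.1 below when $k=2$ or when no vertex is hidden. The new case is that of hidden branching vertices. There the threshold is reached through many weak dependencies, none of which need yield a key by itself (see Remark II.4).

## II. Main Results

The contributions of the paper are:

(1) an exact criterion for a key common to all terminals of a tapped tree;

(2) an exact criterion for every subset of terminals in the satellite model with tapped receivers;

(3) a Gaussian network in which the cut criterion fails for a subset.

For a tapped tree, define the weight of a cut by
$$c(B)=\sum_{i\in B,\ j\in B^c}4\sigma_i^2\sigma_j^2K_{ij}^2 .$$

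**Theorem II.1.** *For a tapped tree (1), the following are equivalent.*

*(a) $C_{SK}(V)>0$.*

*(b) For every cut $B$, two parties observing $X_B$ and $X_{B^c}$ have positive key capacity against $Z$.*

*(c) Eve splits no cut.*

*(d) $c(B)>1$ for every cut $B$.*

*(e) $c(B)>1$ for every edge cut $B$.*

For an edge cut, the block $K_{B,B^c}$ has rank one, so $(X_B,X_{B^c})$ has a single nonzero canonical correlation $d$. Its minimal Gaussian splitting RVs form the interval $d\le Q_W\le d^{-1}$ of [1], [2]. Thus the feasibility of all interactive protocols is decided by one such interval for each edge.

The next theorem concerns a $k$-receiver Gaussian version of Maurer's satellite model [3], in which Eve hears the satellite and also taps the receivers:
$$X_i=S+\xi_i,\qquad Z=\big(\sqrt{a_0}\,S+\xi_0,\ X_1+N_1,\dots,X_k+N_k\big). \tag{3}$$
Here $S,\xi_0\in G(0,1)$, $\xi_i\in G(0,1/a_i)$ and $N_i\in G(0,\sigma_i^2)$ are independent, with $a_0\ge0$ and $a_i,\sigma_i>0$. Put
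$$a=\sum_{i\in V}a_i,\qquad u_i=a_i^2\sigma_i^2,\qquad u=\sum_{i\in V}u_i .$$

**Theorem II.2.** *For the network (3) and any $A\subseteq V$ with $|A|\ge2$, we have $C_{SK}(A)>0$ if and only if*
$$4u_i(u-u_i)>(1+a)(1+a+a_0)+a_0u\qquad\text{for every }i\in A. \tag{4}$$
*If the inequality fails for some $i$, Eve splits the cut $\{i\}$.*

Some restriction on the network is needed for a cut criterion with helpers.

**Theorem II.3.** *Let $X_3,\xi_1,\xi_2,N\in G(0,1)$ be independent, and let*
$$X_1=X_3+\xi_1,\qquad X_2=X_3+\xi_2,\qquad Z=X_1+X_2+X_3+N .$$
*Both cuts that separate terminals 1 and 2 have positive two-party key capacity, but $C_{SK}(\{1,2\})=0$.*

**Remark II.4.** In (3), take $a_0=0$, $a_i=1$ and $\sigma_i=\sigma$, and put $\rho=\sigma^2/(k+1)$. A key exists exactly when $\rho>1/(2\sqrt{k-1})$. Two simpler strategies for terminals 1 and 2 fall short.

- If the other terminals publish their samples, Eve splits the remaining pair whenever $\rho\le1/2$.
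- Suppose the terminals reweight each sample by local Gaussian factors, leaving a Gaussian law, and the others then stay silent. Eve splits the pair whenever $2\rho+2(k-2)\rho^2\le1$.

For every $k\ge3$, both ranges extend strictly beyond the true threshold.

## III. Proofs of Main Theorems

### A. Further Discussion of the Concepts

We begin with three facts.

(A1) *Restriction.* Suppose the terminals outside $U\subseteq V$ publish their samples, and those in $U$ subtract the conditional means. The result is a Gaussian network on $U$ with matrices $K_{UU}$ and $J_{UU}$.

(A2) *Discussion preserves conditional independence.* Suppose the terminals are divided into groups whose data, including private randomness, are independent given $W^n$. Then they are independent given $(W^n,F)$. This follows by induction, since each message is a function of one group's data and the earlier messages.

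(A3) *Linked sets.* Call $G\subseteq V$ *linked* if $|G|=1$ or $C_{SK}(G)>0$. Members of a linked set can send each other secret messages at a positive rate, using one-time pads made from separate samples. Hence the union of two intersecting linked sets is linked. The word "linked" always refers to the original network, also when fresh samples are restricted as in (A1).

**Lemma III.1.** *(i) If Eve splits $B$, and $A$ meets both $B$ and $B^c$, then $C_{SK}(A)=0$.*

*(ii) Let $J>0$. If $0\le J_W\le J$ and $(K+J_W)_{B,B^c}=0$, then Eve splits $B$.*

*Proof.* (i) Take $i\in A\cap B$ and $j\in A\cap B^c$. Eve draws $\tilde\kappa$ from the law of $\kappa_j$ given $(W^n,F)$. By (A2), $\mathbf P(\tilde\kappa=\kappa_i)=\mathbf P(\kappa_j=\kappa_i)$. So not even one bit can be both shared and secret.

(ii) Let $W=J_WJ^{-1}\zeta+N'$, with independent $N'\in G(0,J_W-J_WJ^{-1}J_W)$. Given $X$, this RV has mean $J_WX$ and covariance $J_W$. Therefore $Q_{X|W}^{-1}=K+J_W$, which is block diagonal. ∎

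The next lemma turns an inequality between integrals into a protocol.

**Lemma III.2.** *Let $G_1,G_2$ be disjoint linked sets of terminals in the network, or in a restriction of it. Let $b$ be a product of bounded, positive, continuous functions: one of $X_{G_1}$, one of $X_{G_2}$, and one of each remaining $X_j$. Let $f_i$ be a bounded continuous function of $X_{G_i}$. If*
$$\mathbf E[bf_1f_2]^2>\prod_{i=1}^2\mathbf E\left[\frac{\mathbf E[bf_i|Z]^2}{\mathbf E[b|Z]}\right], \tag{5}$$
*then $G_1\cup G_2$ is linked.*

*Proof.* By bounded convergence, (5) persists when every $X_j$ is replaced by a sufficiently fine finite quantization. By (A3), the members of $G_i$ can send their quantized samples secretly to one member, the leader. This costs only a constant factor in the number of samples.

Scale the factors of $b$ to be at most one. For each sample, each leader and each remaining terminal announces acceptance with probability equal to its factor. A positive fraction of the samples is accepted by all. These samples are independent, with law $d\mathbf P_b=b\,d\mathbf P/\mathbf E b$.

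Write $\hat f_i=\mathbf E_b[f_i|Z]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbf P_b)$. Then (5) reads $|\mathbf E_bf_1f_2|>\|\hat f_1\|\|\hat f_2\|$. By the Cauchy–Schwarz inequality,
$$\|\hat f_1\|\|\hat f_2\|\ge|\mathbf E_bf_1\,\mathbf E_bf_2|+\big(\operatorname{Var}_b\hat f_1\operatorname{Var}_b\hat f_2\big)^{1/2},$$
so the inequality survives centering. After centering and rescaling,
$$t:=\mathbf E_bf_1f_2>\max_i\|\hat f_i\|^2 .$$

Leader $i$ now draws a sign $U_i$ with conditional mean $\epsilon f_i$. Then $4\mathbf P_b(+,-)=4\mathbf P_b(-,+)=1-\epsilon^2t$, while
$$4\,\mathbf E_b\sqrt{\mathbf P_b(+,+|Z)\mathbf P_b(-,-|Z)}=1+\epsilon^2\Big(t-\tfrac12\|\hat f_1+\hat f_2\|^2\Big)+O(\epsilon^4).$$
Since $\|\hat f_1+\hat f_2\|^2<4t$, the integral form of (2) holds for small $\epsilon$.

It remains to make Eve's alphabet finite. Finely triangulate the simplex of laws on $\{\pm1\}^2$. Given $Z$, let $Z'$ be a random vertex of the cell containing $\mathbf P_b(\cdot|Z)$, with that law as its mean. Drawing $(U_1,U_2)$ from the law $Z'$ reproduces the law of $(U_1,U_2,Z)$ and makes $Z$ a degraded version of $Z'$. By uniform continuity, (2) holds for $Z'$. The leaders therefore have positive key capacity, and (A3) concludes the proof. ∎

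### B. Linking Two Groups

The following proposition is the main step. It requires no key among the terminals of $H$.

**Proposition III.3.** *Let $U\subseteq V$ be the disjoint union of two nonempty linked sets $G_1,G_2$ and a possibly empty set $H$. Suppose that*
$$K_{UU}=L-gg^T,\qquad J_{UU}=I+\gamma gg^T,\qquad L=\text{Block-diag}(L_1,L_2,L_H),$$
*where $0\le\gamma<1$, all entries of $g$ are positive, and the off-diagonal entries of $L_H$ are nonpositive. Put $w=|g|^2$ and $w_i=|g_{G_i}|^2$. If*
$$4(1-\gamma)\,w_i(w-w_i)>1+\gamma w,\qquad i=1,2, \tag{6}$$
*then $G_1\cup G_2$ is linked.*

*Proof.* Restrict the network to $U$. By Lemma III.2, it suffices to derive a contradiction from the assumption that (5) fails for all admissible $b,f_1,f_2$. We continue the reverse inequality analytically to parameters that no longer describe a probability law, and show that it is false there.

Put
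$$\theta=1-\gamma,\qquad r=1+\gamma w,\qquad \beta_*=\theta w-1=w-r .$$
By (6), $\theta w^2>r$. This says $(\theta w-1)(w+1)>0$, so $\beta_*>0$.

*Step 1: reduction to scalar groups.* Include in $b$ the factors $\exp(-\frac12x_{G_i}^T(\ell I-L_i)x_{G_i})$, which are bounded for large $\ell$. They replace $L_i$ by $\ell I$ and leave $J$ unchanged.

Rotate the coordinates of $G_i$ so that $g_{G_i}=(\sqrt{w_i},0,\dots,0)$. The other coordinates of $G_i$, together with the corresponding coordinates of $\zeta$, are then independent of everything else, and we drop them. So we may take $G_1=\{1\}$, $G_2=\{2\}$ and $U=\{1,\dots,m\}$.

Let $d_j=(Lg)_j/g_j$ and $\Lambda=L-\operatorname{Diag}(d_j)$. Then
$$x^T\Lambda x=\sum_{j<l}(-L_{jl})g_jg_l\Big(\frac{x_j}{g_j}-\frac{x_l}{g_l}\Big)^2\ge0,\qquad \Lambda e_1=\Lambda e_2=\Lambda g=0, \tag{7}$$
where $e_1,e_2$ are coordinate vectors. Put $M=\Lambda-gg^T$ and $\nu=G(0,J)$. The law of $(X,\zeta)$ is proportional to
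$$\pi(x,z)\prod_je^{-d_jx_j^2/2}\,dx\,\nu(dz),\qquad \pi(x,z)=e^{-x^T(M+J)x/2+z^Tx},$$
and $\int\pi(x,z)\,\nu(dz)=e^{-x^TMx/2}$.

*Step 2: four Gaussian integrals.* For $\lambda=(\beta_1,\dots,\beta_m,v_1,v_2)$ and $E\subseteq\{1,2\}$, define
$$\omega_E(\lambda,x)=\prod_{j\in E}v_j^{-1/2}e^{-x_j^2/(2v_j)}\prod_{j\notin E}e^{-\beta_jx_j^2/2}.$$
The four sets $E$ are denoted by the subscripts $0,1,2,12$. Let $D_E$ be diagonal, with entries $1/v_j$ on $E$ and $\beta_j$ elsewhere. Put $M_E=M+D_E$ and $R_E=(M_E+J)^{-1}$.

For large $\beta_j$ and small $v_i>0$, with $dx$ normalized so that $\int e^{-|x|^2/2}dx=1$, we have
$$\begin{aligned}
F_0(\lambda,z)&:=\int\pi\,\omega_0\,dx=[\det(M_0+J)]^{-1/2}e^{z^TR_0z/2},\\
F_i(\lambda,z)&:=\int\pi\,\omega_i\,dx=[v_i\det(M_i+J)]^{-1/2}e^{z^TR_iz/2},\quad i=1,2,\\
F_{12}(\lambda)&:=\int e^{-x^TMx/2}\omega_{12}\,dx=[v_1v_2\det M_{12}]^{-1/2}.
\end{aligned} \tag{8}$$
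The brackets are polynomials in $\lambda$. Each of $R_0,R_1,R_2$ is a polynomial matrix divided by its bracket. We use the right sides of (8) as definitions wherever the brackets are positive, including points with $v_i\le0$.

Call a real $\lambda$ *regular* if the four brackets are positive, $M_0+J>0$, and
$$\Theta_i:=J^{-1}+R_0-2R_i>0,\qquad i=1,2 .$$
At a regular point,
$$\int\frac{F_i^2}{F_0}\,d\nu=\frac{\sqrt{\det(M_0+J)}}{[v_i\det(M_i+J)]\sqrt{\det J\,\det\Theta_i}} . \tag{9}$$

Let $\mathcal Q$ be the set of differential operators $q=\prod_{j=1}^{m+2}q_j(-\partial/\partial\lambda_j)$, where each $q_j$ is a polynomial with nonnegative coefficients and $q_j(0)=1$. It is closed under products. At a regular point the integral defining $F_0$ converges, and $q$ multiplies its integrand by $\prod_{j\le m}q_j(x_j^2/2)\ge1$. Hence
$$qF_0\ge F_0>0 . \tag{10}$$

Consider the following property of a regular point $\lambda$:
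$$(qF_{12})^2\le\prod_{i=1}^2\int\frac{(qF_i)^2}{qF_0}\,d\nu\qquad\text{for all }q\in\mathcal Q. \tag{11}$$

Fix $\beta^0>\max(w,d_1,\dots,d_m)$ and $0<v^0<1/\beta^0$. Let $\lambda^0$ have all $\beta_j=\beta^0$ and $v_1=v_2=v^0$. For $q\in\mathcal Q$, evaluate at $\lambda^0$ the functions
$$b=(q\omega_0)\prod_je^{d_jx_j^2/2},\qquad f_i=\frac{q\omega_i}{q\omega_0}.$$
The function $b$ is a product of bounded positive local factors. The function $f_i$ depends only on $x_i$, and it is bounded because $1/v^0>\beta^0$. Moreover $f_1f_2\,q\omega_0=q\omega_{12}$. The assumed failure of (5) for these functions is therefore exactly (11) at $\lambda^0$.

*Step 3: continuation.* We claim that (11) propagates along any compact continuous path of regular points on which every coordinate is nonincreasing.

By compactness there is $\epsilon>0$ with the following properties at every point $\lambda$ of the path. The functions (8) are holomorphic near the closed complex polydisc of radius $3\epsilon$ about $\lambda$. Further, the supremum $\bar F_i(z)$ of $|F_i(\cdot,z)|$ over that polydisc satisfies
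$$\int\frac{\bar F_i(z)^2}{F_0(\lambda,z)}\,\nu(dz)<\infty,\qquad i=1,2. \tag{12}$$
Indeed, $\Theta_i$ is uniformly positive definite on the path, and $R_i$ varies by $O(\epsilon)$ on the polydisc.

Suppose (11) holds at $\lambda$. Let $\eta\in[0,\epsilon]^{m+2}$ be such that $\lambda-\eta$ is on the path. Given $q\in\mathcal Q$, set
$$q^{(n)}=q\prod_j\Big(1-\frac{\eta_j}{n}\frac{\partial}{\partial\lambda_j}\Big)^n\in\mathcal Q .$$
For each function $F_E$ in (8),
$$q^{(n)}F_E(\lambda)=\sum_\alpha c_{n,\alpha}\frac{(-\eta)^\alpha}{\alpha!}\,\partial^\alpha qF_E(\lambda),$$
where $\alpha$ runs over multi-indices, $0\le c_{n,\alpha}\le1$, and $c_{n,\alpha}\to1$ as $n\to\infty$.

By Cauchy's estimates, $|qF_E|\le C_q\bar F_E$ on the polydisc of radius $2\epsilon$, with $C_q$ independent of $z$. The term of index $\alpha$ is therefore at most $C_q2^{-|\alpha|}\bar F_E$. It follows that, for every $z$,
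$$q^{(n)}F_E(\lambda)\to qF_E(\lambda-\eta),\qquad |q^{(n)}F_E(\lambda)|\le2^{m+2}C_q\bar F_E .$$
Apply (11) to $q^{(n)}$. By (10) and (12), dominated convergence gives (11) at $\lambda-\eta$. Finitely many such steps cover the path, which proves the claim.

*Step 4: a regular path.* Keep all $\beta_j=\beta$ and $v_1=v_2=v$, and write $\tau=\beta-\beta_*>0$. The path starts at $\lambda^0$ and has two stages.

1. Hold $\beta=\beta^0$, and decrease $v$ from $v^0$ to $-\gamma-\theta r/\tau$.
2. Decrease $\tau$ towards $0$, keeping $v=-\gamma-\theta r/\tau$.

All coordinates are nonincreasing, and $1-v\beta>0$ throughout.

The matrix $M_0+J=\Lambda+(\beta+1)I-\theta gg^T$ has eigenvalue $\tau$ on $g$. Its eigenvalues on $g^\perp$ are at least $\beta+1$. So it is positive definite.

By (7), $(\Lambda+D_E)^{-1}g=D_E^{-1}g$, and likewise with $D_E+I$ in place of $D_E$. The determinant formula for a rank-one perturbation gives
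$$\begin{aligned}
v\det M_i&=\beta^{-2}\det(\Lambda+\beta I)\;p(w_i),\\
v^2\det M_{12}&=\beta^{-3}\det(\Lambda+\beta I)\;p(w_1+w_2),\\
v\det(M_i+J)&=(\beta+1)^{-2}\det(\Lambda+(\beta+1)I)\;\tilde p(w_i),
\end{aligned} \tag{13}$$
first for $v\ne0,-1$ and then for all $v$ by continuity. Here
$$\begin{aligned}
p(y)&=\beta-w+y(1-v\beta),\\
\tilde p(y)&=(1+v)\tau+\theta y(1-v\beta)=\theta p(y)+\tau(v+\gamma)+\theta r .
\end{aligned}$$
Thus $\tilde p\ge\theta p$ in stage 1, and $\tilde p=\theta p$ in stage 2. Also, $p$ is increasing in $y$. To prove that all three quantities in (13) are positive, it suffices to show $p(w_i)>0$.

In stage 1 this follows from $\beta>w$. In stage 2, substitution gives
$$\tau\,p(w_i)=(1+\gamma w_i)\tau^2+r(2\theta w_i-1)\tau+\theta r\beta_*w_i . \tag{14}$$
Using $r+\beta_*=w$ and $\theta r-\gamma\beta_*=1$, the discriminant of this quadratic equals
$$r\,\big[\,r-4\theta w_i(w-w_i)\,\big].$$
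It is negative precisely under (6). Hence $p(w_i)>0$.

It remains to check $\Theta_i=(J^{-1}-R_i)+(R_0-R_i)>0$. The first summand equals $J^{-1}M_i(M_i+J)^{-1}$, so
$$\det(J^{-1}-R_i)=\frac{v\det M_i}{\det J\;[v\det(M_i+J)]} . \tag{15}$$
This determinant never vanishes on the path. At $\lambda^0$ we have $M_i\ge M_0>0$, so $J^{-1}-R_i$ is positive definite there. By continuity it stays positive definite.

For the second summand, the Sherman–Morrison formula gives
$$R_0-R_i=\frac{(1-v\beta)\det(M_0+J)}{v\det(M_i+J)}\,R_0e_ie_i^TR_0\ge0 .$$
So $\Theta_i\ge J^{-1}-R_i>0$. The path is regular, and (11) holds on it for every $\tau>0$.

*Step 5: the contradiction.* Take $q=1$ and let $\tau\downarrow0$ in stage 2. Then $\beta\to\beta_*>0$, and $p(y)\sim\theta r\beta_*y/\tau$ for every $y>0$.

By (8) and (13), $F_{12}^2$ is asymptotic to a positive constant times $\tau$.

In (9), $\det(M_0+J)=O(\tau)$, and the bracket is of exact order $1/\tau$. By (13) and (15), $\det\Theta_i\ge\det(J^{-1}-R_i)$ is bounded away from zero. Each integral (9) is therefore $O(\tau^{3/2})$.

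The left side of (11) is thus of order $\tau$, and its right side is $O(\tau^3)$. This is the required contradiction. ∎

### C. Proofs of Main Theorems

**Proof of Theorem II.1.** Replace $X_i$ by $X_i/\sigma_i$. Then $J=I$, and $c(B)$ is four times the squared Frobenius norm of $K_{B,B^c}$.

(a) ⇒ (b): each side of the cut simulates its own terminals.

(b) ⇒ (c): this is Lemma III.1(i), whose proof applies equally to two vector-valued parties.

(c) ⇒ (d): if $c(B)\le1$, the operator norm of $K_{B,B^c}$ is at most $1/2$. Then
$$J_W=\begin{pmatrix}\frac12I&-K_{B,B^c}\\-K_{B^c,B}&\frac12I\end{pmatrix}$$
lies between $0$ and $I$, and Lemma III.1(ii) shows that Eve splits $B$.

(d) ⇒ (e) is immediate.

(e) ⇒ (a): because $T$ is a tree, we can change the signs of the $Y_u$ so that their inverse covariance is negative on every edge.

We use the following consequence for a set $\Sigma$ of vertices. An off-diagonal entry of $Q_{Y_\Sigma}^{-1}$ is negative if the path between its two vertices has no interior vertex in $\Sigma$, and is zero otherwise. This follows from the Schur complement formula, since an irreducible positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse.

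Call $U\subseteq V$ a *block* if it is either a pair of adjacent terminals, or the set of terminals adjacent to a connected component $\mathcal C$ of the hidden vertices. Any two terminals are joined by a chain of intersecting blocks. By (A3), it suffices to show that every block is linked.

Let first $U=\{i,j\}$ be an edge. Its edge cut has weight $4K_{ij}^2>1$. Proposition III.3 applies with $g_i=g_j=|K_{ij}|^{1/2}$, $\gamma=0$ and $H=\emptyset$.

Now let $U$ belong to $\mathcal C$, and take $h\in\mathcal C$. Let $P$ be the inverse covariance of $(X,Y_h)$. Then
$$K=P_{VV}-gg^T,\qquad g_i=-P_{ih}/\sqrt{P_{hh}} .$$
Here $g_i>0$ for $i\in U$, and $g_i=0$ otherwise. The matrix $P_{VV}$ has nonpositive off-diagonal entries. They vanish between different *branches* at $h$, that is, different components of $T\setminus\{h\}$. Every branch meets $U$.

Let $w=|g|^2$. If a cut $B$ consists of the terminals of some of the branches, then
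$$c(B)=4y(w-y),\qquad y=|g_B|^2 .$$
Let $y_0$ be the smallest value of $y$ for a single branch. By (e), $4y_0(w-y_0)>1$. Every nonempty proper union of branches has $y_0\le y\le w-y_0$. So it also satisfies $4y(w-y)>1$, which is (6) with $\gamma=0$.

Proposition III.3 now gives the following rule. If $G_1,G_2$ are disjoint linked sets, each the intersection of $U$ with a union of branches at $h$, then $G_1\cup G_2$ is linked.

Root $\mathcal C$ at any vertex, and process its vertices from the leaves upward. When $h$ is reached, the terminals of $U$ in each child branch form a linked set, by induction. The rule joins these sets one at a time. At the root we obtain that $U$ is linked. ∎

**Proof of Theorem II.2.** After replacing $X_i$ by $X_i/\sigma_i$, we have
$$K=\operatorname{Diag}(a_i\sigma_i^2)-gg^T,\quad J=I+\gamma gg^T,\quad g_i=\frac{a_i\sigma_i}{\sqrt{1+a}},\quad\gamma=\frac{a_0}{1+a+a_0}.$$
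With $w_i=g_i^2$, inequality (4) is (6). If it holds on $A$, Proposition III.3 links every pair in $A$, and (A3) gives $C_{SK}(A)>0$.

Suppose it fails at $i$. Put $s=w_i(w-w_i)$ and $r=1+\gamma w$, so that $4(1-\gamma)s\le r$. For $\alpha>0$, define $h_i=\alpha g_i$ and $h_j=g_j/\alpha$ for $j\ne i$. Then $(K+hh^T)_{ij}=0$ for all $j\ne i$.

Since $J^{-1}=I-(\gamma/r)gg^T$,
$$h^TJ^{-1}h=\frac{\alpha^2w_i\big(1+\gamma(w-w_i)\big)+\alpha^{-2}(w-w_i)(1+\gamma w_i)-2\gamma s}{r}.$$
The minimum over $\alpha$ is $\frac2r\big(\sqrt{s(r+\gamma^2s)}-\gamma s\big)$. It is at most one exactly when $4(1-\gamma)s\le r$. For the minimizing $\alpha$ we thus have $hh^T\le J$. By Lemma III.1, Eve splits $\{i\}$ and $C_{SK}(A)=0$. ∎

**Proof of Theorem II.3.** The RV $\ell=4X_3-3X_2$ is independent of $Z$, and $\mathbf E[\ell X_1]=1$. If terminals 2 and 3 act as one party, Lemma III.2 applies with $b=1$, $f_1=\tanh X_1$ and $f_2=\tanh\ell$. Indeed, the left side of (5) is positive and the right side is zero. The other separating cut is symmetric.

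Now let the three terminals act separately. We have $K_{13}=K_{23}=-1$, and all entries of $J$ equal $1$. So $X_3$ is independent of $(X_1,X_2)$ given $Z$. By (A2), $X_3^n$ is independent of $(\kappa_1,\kappa_2)$ given $(Z^n,F)$.

Let Eve draw $\tilde X_3^n$ from the law of $X_3^n$ given $(Z^n,F)$. Then $(\tilde X_3^n,F,\kappa_1,\kappa_2)$ has the same law as $(X_3^n,F,\kappa_1,\kappa_2)$.

She now discards $Z^n$. Since $X_1$ and $X_2$ are independent given $X_3$, (A2) shows that $\kappa_1$ and $\kappa_2$ are independent given $(X_3^n,F)$. They are therefore also independent given $(\tilde X_3^n,F)$. As in Lemma III.1(i), Eve guesses $\kappa_1$ with probability $\mathbf P(\kappa_1=\kappa_2)$. Hence $C_{SK}(\{1,2\})=0$. ∎

**Proof of Remark II.4.** After scaling, $J=I$ and $K_{ij}=-\rho$ for $i\ne j$. The threshold is (4), and the first item follows from (A1) and Lemma III.1(ii).

Local Gaussian factors change only the mean and the diagonal of $K$. Call the new matrix $\tilde K$, let $H=V\setminus\{1,2\}$, and let $\mathbf 1$ denote a vector of ones. Put
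$$x=\rho^2\mathbf 1^T\tilde K_{HH}^{-1}\mathbf 1,\qquad x'=\rho^2\mathbf 1^T(\tilde K_{HH}+I)^{-1}\mathbf 1\le(k-2)\rho^2 .$$
Integrating out $X_H$ leaves a pair with off-diagonal entry $-(\rho+x)$, and Eve's matrix becomes $I+(x-x')\mathbf 1\mathbf 1^T$. This dominates $J_W=(\rho+x)\mathbf 1\mathbf 1^T$ whenever $2(\rho+x')\le1$, which gives the second item.

Finally, at $\rho=1/(2\mu)$ with $\mu=\sqrt{k-1}>1$,
$$2\rho+2(k-2)\rho^2=1-\frac{(\mu-1)^2}{2\mu^2}<1 .$$
So both ranges extend beyond the threshold. ∎

## IV. Concluding Remarks

On a tapped Gaussian tree, conditional independence across a cut is the only obstruction to a key shared by all terminals, and it is detected by a minimum-cut computation. The same principle decides every subset in the tapped satellite model. Theorem II.3 exhibits a second obstruction: Eve can replace a helper by a simulated copy.

The results concern positivity only. The polynomials in Proposition III.3 arise from iterated limits, and we obtain no useful lower bound on the rate.

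We have not settled whether (c) implies (a) in Theorem II.1 for arbitrary Gaussian networks. The simplest case left open has three terminals, independent taps and $K_{12}K_{13}K_{23}>0$, so that no change of signs makes all off-diagonal entries of $K$ negative. The criterion for a proper subset of the terminals of a general tapped tree also remains open.
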